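\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\def\Re{\mathrm{Re}}\def\Im{\mathrm{Im}}\def\Tr{\mathrm{Tr}}\def\diag{\mathrm{diag}}
\def\rT{\mathrm{T}}\def\rd{\mathrm{d}}\def\re{\mathrm{e}}\def\ox{\otimes}
\def\mR{\mathbb{R}}\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bL{\mathbf{L}}
\def\bU{\mathbf{U}}\def\bJ{\mathbf{J}}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cG{\mathcal{G}}\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}\def\cY{\mathcal{Y}}\def\cZ{\mathcal{Z}}\def\cH{\mathcal{H}}
\def\fH{\mathfrak{H}}\def\fK{\mathfrak{K}}\def\fM{\mathfrak{M}}\def\fS{\mathfrak{S}}
\def\sK{\mathsf{K}}\def\sM{\mathsf{M}}\def\sN{\mathsf{N}}\def\sW{\mathsf{W}}
\def\eps{\epsilon}\def\bra{\langle}\def\ket{\rangle}
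\def\Znl{\cZ_{\rm nl}}\def\Zas{\cZ_{\rm as}}\def\Zlin{\cZ_{\rm lin}}\def\ZK{\cZ_{\rm K}}

\title{\LARGE\bf Weyl codes and the exact advantage of nonlinear observers in mean square optimal coherent quantum filtering with partial readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the coherent quantum filtering problem in which a stable linear quantum plant drives, without measurements, an observer of fixed order. The observer has a prescribed linear coupling to a vacuum noise, while its Hamiltonian and its coupling to the plant may be nonlinear. Suppose the readout is partial, meaning that the matrix which forms the estimate from the observer variables has a nontrivial kernel. We prove that the infimum of the steady-state mean square error over ergodic nonlinear observers then equals the infimum over linear observers supplied with arbitrarily many noiseless ancilla modes and extra vacuum inputs. The ancillas are encoded in the observer by linear combinations of Weyl operators, and the plant output field serves as the bath for their error correction. It follows that linear observers, although known to be sufficient to first order, are not globally sufficient. When one plant variable is estimated and all observer modes have the same weak loss, a one-mode nonlinear observer strictly outperforms the linear observers of every order with the same loss rate and readout gain, provided the associated Kalman filter is not implementable by homodyne detection. For any positive loss rate, explicit one-mode plants and a large readout gain make the ratio of the two optimal errors arbitrarily large.
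\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Open quantum harmonic oscillators (OQHOs) are the linear systems of the Hudson-Parthasarathy quantum stochastic calculus \cite{HP,P}. Their quantum stochastic differential equations (QSDEs) resemble classical linear SDEs, but the coefficients obey physical realizability (PR) constraints \cite{JNP,NJP}. In coherent quantum filtering (CQF), the output field of such a plant drives a second quantum system, the observer, whose variables have to track those of the plant in the mean square sense \cite{MJ,VP13}.

Linear coherent observers have been studied through conditions of optimality \cite{VP13,VP18}, completion of Kalman filters by additional vacuum noise \cite{VA} and covariance tracking \cite{MHJ}. For a classical linear Gaussian plant, nothing is lost by using a linear filter, since the conditional expectation is linear. This argument is not available for coherent observers, and Vladimirov \cite{V15} raised the question of whether nonlinear observers can do better. He fixed the order of the observer and its coupling to its own noise, and proved that a stationary point among linear observers remains stationary when the energy operators are perturbed by linear combinations of Weyl operators. This first-order result leaves open both the optimal cost of the nonlinear problem and the existence of an advantage over linear observers.

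The present paper addresses these two questions in the setting of \cite{V15}, where $FX$ is estimated by $G\xi$, with $X$ and $\xi$ the plant and observer variables. The plant is assumed to be stable and the observers ergodic. We compare nonlinear observers with \emph{assisted} linear observers, which may use any number of extra vacuum inputs and of ancilla modes exempt from the prescribed noise. No nonlinear observer has a cost below the assisted infimum (Theorem~\ref{th:lower}). If $\ker G\ne\{0\}$, then the two infima coincide, whatever the order and the prescribed noise (Theorem~\ref{th:main}). Under partial readout, nonlinearity is therefore worth exactly as much as an unlimited supply of noiseless linear hardware.

We then let every observer mode lose photons at the same rate and consider a scalar estimate. For weak loss, one nonlinear mode is strictly better than any number of linear modes with the same readout gain, provided the Kalman filter uses noncommuting field quadratures (Theorem~\ref{th:gap}). For any positive loss rate, there are one-mode plants and readout gains for which the advantage exceeds any given factor (Theorem~\ref{th:ratio}). An unbounded advantage also occurs in full-order tracking with $F=G=I_2$ and a suitable prescribed noise.

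The construction draws on quantum error correction. Superpositions of displaced states and codewords with matching moments are familiar from bosonic codes \cite{GKP,Mi}. Codes which satisfy the Knill-Laflamme conditions \cite{KL} can be protected by strong engineered dissipation \cite{LNF}, also during a computation \cite{Le}, and coherent feedback implementations go back to \cite{Ke}. Gaussian operations cannot correct Gaussian errors \cite{NFC}, which suggests the advantage established here. We also use the simulation of dissipation by strongly damped ancillas \cite{ZMV} and the perturbed test functions of adiabatic elimination \cite{K,BHS}. The theorems of \cite{LNF,Le} concern finite-dimensional systems with as many engineered channels as needed, and their error bounds grow with time. In the CQF problem, the only adjustable channels are those which carry the signal, the noise may act on the variables being read out, and the cost is the steady-state mean of an unbounded operator.

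Section~\ref{sec:not} collects notation, and Section~\ref{sec:CQF} states the CQF problem. Section~\ref{sec:as} introduces the assisted observers. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:code} develops the truncation and encoding which Section~\ref{sec:main} combines into the main result. Section~\ref{sec:loss} treats lossy observers, and Section~\ref{sec:conc} concludes.

\section{PRINCIPAL NOTATION}\label{sec:not}

We write $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For a quantum Wiener process of even dimension $m$, the commutation matrix is $J:=\bJ\ox I_{m/2}$ and the Ito matrix is $\Omega:=I+iJ$. The same letters are used in all dimensions, and for the block diagonal matrices of several processes. The parts $\Re$ and $\Im$ are taken entrywise, with $\Im\zeta:=\frac1{2i}(\zeta-\zeta^\dagger)$ for an operator $\zeta$. The \emph{complex form} of a vector $L$ of $m$ self-adjoint operators has the entries $L_j+iL_{j+m/2}$, $1\le j\le m/2$. For operators $y,z$, let
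\begin{equation*}
\cC_{y,z}(\zeta):=y^\dagger[\zeta,z]+[z^\dagger,\zeta]y,\qquad \cD_z:=\tfrac12\cC_{z,z},
\end{equation*}
with summation over the entries if $y,z$ are vectors. Expansion of both sides gives
\begin{equation}\label{series}
\cD_{y+z}+i[\Im(z^\dagger y),\cdot]=\cD_y+\cD_z+\cC_{y,z}.
\end{equation}

The Euclidean and trace norms are $|\cdot|$ and $\|\cdot\|_1$. A \emph{kernel} is a real matrix-valued function in $L^2(\mR_+)$, extended by zero to $\mR$, with norm $\|f\|$. It is \emph{rational} if $f(t)=c\re^{ta}b$ for $t>0$, with $a$ Hurwitz. The commutator function of a kernel is
\begin{equation*}
\Lambda[f](\tau):=\int_0^\infty f(\tau+s)Jf(s)^\rT\rd s,\qquad \tau\in\mR.
\end{equation*}
By the \emph{density} of a function $\int\re^{i\lambda\tau}S(\lambda)\rd\lambda$ we mean $S$. By the Plancherel theorem, the density of $\Lambda[f]$ is integrable and depends continuously, in the $L^1$ norm, on $f\in L^2$. The letters $\beta,\beta',\beta''$ denote positive constants which may change from line to line.

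\section{COHERENT QUANTUM FILTERING PROBLEM}\label{sec:CQF}

The plant is an OQHO with $n$ variables, the canonical commutation relations (CCRs) $[X,X^\rT]=2i\Theta$, the Hamiltonian $H=\frac12X^\rT RX$ and the operators $L=NX$ of coupling to an $m$-dimensional vacuum field $W$. Its generator is denoted by $\cG$, and its QSDEs are
\begin{equation}\label{plant}
\rd X=AX\rd t+B\rd W,\qquad \rd Y=CX\rd t+\rd W,
\end{equation}
where $A=2\Theta(R+N^\rT JN)$, $B=2\Theta N^\rT$ and $C=2JN$. Throughout, $A$ is Hurwitz, so that $\det\Theta\ne0$. These matrices satisfy
\begin{equation}\label{PR}
A\Theta+\Theta A^\rT+BJB^\rT=0,\qquad JB^\rT=-C\Theta.
\end{equation}

The observer receives $\Pi Y$, where $\Pi\in\mR^{p\times m}$, $p\ge2$, selects conjugate pairs of outputs, ordered so that $\Pi J\Pi^\rT=J$. The remaining outputs form $\Pi_\perp Y$. The observer has $\nu\ge2$ variables with $[\xi,\xi^\rT]=2i\vartheta$ and $\det\vartheta\ne0$. The plant and observer spaces $\cH$ and $\fH$ carry irreducible representations of the CCRs. The observer is coupled to a vacuum noise $\omega$ by
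\begin{equation*}
\Psi=N_2\xi,
\end{equation*}
where the real matrix $N_2$ is \emph{prescribed}. The design variables are the Hamiltonian $\Gamma$ and the vector $\Phi$ of $p$ operators of coupling to $\Pi Y$, all self-adjoint on $\fH$. The cascade is governed by \cite{GJ,V15}
\begin{equation}\label{HP}
\rd\bU=-\Big(i(\bH\rd t+\bL^\rT\rd\cW)+\tfrac12\bL^\rT\Omega\bL\rd t\Big)\bU,\qquad
\cW:=\begin{bmatrix}W\\ \omega\end{bmatrix},\quad
\bL:=\begin{bmatrix}L+\Pi^\rT\Phi\\ \Psi\end{bmatrix},
\end{equation}
with $\bH:=H+\Gamma+\Phi^\rT\Pi JL$. If $\ell,\phi,\psi$ are the complex forms of $\Pi L,\Phi,\Psi$, then $\Phi^\rT\Pi JL=\Im(\phi^\dagger\ell)$. By (\ref{series}), the generator of the cascade is
\begin{equation}\label{gen}
\bG=\cG+i[\Gamma,\cdot]+\cC_{\ell,\phi}+\cD_\phi+\cD_\psi.
\end{equation}

The following definition spells out the standing assumptions of \cite{V15}. An observer $(\Gamma,\Phi)$ is \emph{admissible} if:
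\begin{itemize}
\item[(A1)] equation (\ref{HP}) is solved by a strongly continuous adapted unitary cocycle;
\item[(A2)] the plant-observer system has an invariant state $\rho_*$, with finite second moments of $X$ and $\xi$, which attracts every initial state in the trace norm;
\item[(A3)] for the initial state $\rho_*$, the usual Heisenberg equations hold in the mean square sense: $X$ obeys (\ref{plant}), and those outputs in $\bU^\dagger\cW\bU$ which do not involve $\Phi$ are $\Pi_\perp Y$ and $\omega+2JN_2\int_0^t\xi\rd s$.
\end{itemize}
Stable linear observers are admissible. For given $F\in\mR^{q\times n}$ and $G\in\mR^{q\times\nu}$, the CQF problem is to find
\begin{equation*}
\Znl:=\inf\cZ,\qquad \cZ:=\Tr(\rho_*Z),\qquad Z:=(FX-G\xi)^\rT(FX-G\xi),
\end{equation*}
where the infimum is over the admissible observers, with $\nu$, $\vartheta$ and $N_2$ fixed.

\section{LINEAR OBSERVERS WITH NOISELESS ANCILLAS}\label{sec:as}

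An \emph{assisted linear observer} is a system
\begin{equation*}
\rd x=ax\rd t+b_1\Pi\rd Y+b_2\rd\omega+b_3\rd\omega',\qquad \xi^\circ:=cx,
\end{equation*}
with real coefficients, a Hurwitz matrix $a$ and an antisymmetric CCR matrix $\theta$ of $x$, such that
\begin{equation}\label{as}
a\theta+\theta a^\rT+\sum_{j=1}^3b_jJb_j^\rT=0,\qquad c\theta c^\rT=\vartheta,\qquad b_2=2\theta c^\rT N_2^\rT.
\end{equation}
The dimensions of $x$ and of the extra vacuum field $\omega'$ are arbitrary. The first equality is the PR condition. The other two say that $\xi^\circ$ has the CCRs of $\xi$, and that the coupling to $\omega$ is $N_2\xi^\circ$.

In terms of the kernels $h_j(t):=c\re^{ta}b_j$, the steady-state mean square of $FX-G\xi^\circ$ is
\begin{equation}\label{cost}
\cZ=\cJ(Gh_1)+\|Gh_2\|^2+\|Gh_3\|^2,
\end{equation}
where
\begin{equation*}
\cJ(f):=\|F\re^{(\cdot)A}B-\cY f\|^2,\qquad
(\cY f)(t):=f(t)\Pi+\int_0^tf(s)\Pi C\re^{(t-s)A}B\rd s.
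\end{equation*}
The infimum of (\ref{cost}) over the assisted linear observers is denoted by $\Zas$.

By (\ref{PR}), the frequency response $S(\lambda):=I+C(i\lambda I-A)^{-1}B$ satisfies $SJS^*=J$. Hence $S$ and $S^{-1}$ are bounded on $\mR$, the operator $\cY$ is bounded above and below on $L^2(\mR_+)$, and
\begin{equation}\label{sympl}
\Lambda[\cY f]=\Lambda[f].
\end{equation}

\begin{lem}\label{lem:nonsing}
The value $\Zas$ is unchanged if $\theta$ is required to be nonsingular.
\end{lem}
\begin{proof}
Make the dimension of $x$ even by appending, if necessary, a decoupled stable variable. The matrix $c$ has full row rank, so we may take $c=[I\ 0]$. The affine space of antisymmetric $\theta$ with $c\theta c^\rT=\vartheta$ contains $\diag(\vartheta,J)$, and hence its nonsingular elements are dense. Replace $\theta$ with a nearby nonsingular element and redefine $b_2$ by (\ref{as}). This leaves a small antisymmetric residual $E$ in the PR condition. If $E\ne0$, it is cancelled by a further vacuum input with the gain $[\delta I\ \ E/(2\delta)]$, where $\delta^2$ is the norm of $E$. This gain is small, and so is the change in (\ref{cost}).
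\end{proof}

For nonsingular $\theta$, the PR condition means that the system is an OQHO \cite{JNP}. In suitable coordinates, $\theta=\diag(\vartheta,\vartheta_a)$ and $c=[I\ 0]$. The system then acts on $\fK:=\fH\ox\fH_a$, with $\xi^\circ=\xi\ox I$. It consists of the given observer together with ancilla modes on $\fH_a$ which are not coupled to $\omega$.

\section{SECOND-MOMENT LINEARIZATION OF OBSERVERS}\label{sec:lower}

We first extract from a nonlinear observer the constraints on its two-point correlations.

\begin{lem}\label{lem:mom}
For any admissible observer, there are kernels $h_1,h_2$ and a continuous positive definite function $K:\mR\to\mC^{\nu\times\nu}$ such that $\Lambda:=\Lambda[h_1]+\Lambda[h_2]+\Im K$ satisfies
\begin{equation}\label{constr}
\Lambda(0)=\vartheta,\qquad h_2=2\Lambda N_2^\rT\quad\text{a.e. on }\mR_+,
\end{equation}
and the cost is
\begin{equation}\label{nlcost}
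\cZ=\cJ(Gh_1)+\|Gh_2\|^2+\Tr(GK(0)G^\rT).
\end{equation}
\end{lem}
\begin{proof}
Start the system in $\rho_*$. By the cocycle property, the joint second moments of $X$, $\xi$ and the increments of $\cW$ are invariant under time shifts. The process $\xi$ is mean square continuous, since its entries are approximated by bounded functions of themselves uniformly in time.

Project $\xi(t)$ onto the Wiener integrals with real integrands, using the inner product $\Re\bE(\zeta^\dagger\zeta')$. Adaptedness, shift invariance and the Bessel inequality give kernels $h_0,h_2$ with
\begin{equation}\label{proj}
\xi(t)=\int_0^th_0(t-s)\rd W(s)+\int_0^th_2(t-s)\rd\omega(s)+\xi_\perp(t).
\end{equation}
Since $\Omega(I-iJ)=0$, the vectors obtained by applying real Wiener integrals to the vacuum form a complex subspace. Therefore $\xi_\perp(t)$ is also orthogonal to these integrals in the complex inner product $\bE(\zeta^\dagger\zeta')$. It follows that
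\begin{equation*}
K(\tau):=\lim_{t\to\infty}\bE(\xi_\perp(t+\tau)\xi_\perp(t)^\rT)
\end{equation*}
exists, is continuous and positive definite, and satisfies
\begin{equation*}
\Lambda(\tau):=\Im\bE(\xi(t+\tau)\xi(t)^\rT)=\Lambda[h_0](\tau)+\Lambda[h_2](\tau)+\Im K(\tau).
\end{equation*}
The CCRs give $\Lambda(0)=\vartheta$. By the cocycle property, $\xi(t)$ commutes with the outputs at all times $s\le t$. For the second output in (A3), the mean of this commutator yields $h_2J-2\Lambda N_2^\rT J=0$ on $\mR_+$. This proves (\ref{constr}) for the function $\Lambda$ just defined.

It remains to express $h_0$ through $\Pi Y$. Solving (\ref{plant}) and letting $t\to\infty$, we obtain, for $\tau\ge0$,
\begin{equation*}
M(\tau):=\Im\bE(\xi(t+\tau)X(t)^\rT)\Theta^{-1}=\int_\tau^\infty h_0(s)JB^\rT\re^{(s-\tau)A^\rT}\rd s\,\Theta^{-1}.
\end{equation*}
This function is square integrable, and $M(0)=0$ because $\xi(t)$ commutes with $X(t)$. Since $\Theta C^\rT=-BJ$, we have
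\begin{equation*}
\Im\bE(\xi(t)\rd Y(s)^\rT)=(h_0-MB)(t-s)J\rd s,\qquad s<t.
\end{equation*}
As $\xi(t)$ commutes with $\Pi_\perp Y(s)$, it follows that $h_0-MB=h_1\Pi$ for a kernel $h_1$. Differentiation of $M$ and the relations (\ref{PR}) give
\begin{equation*}
\dot M=h_0C-M\Theta A^\rT\Theta^{-1}=h_0C+M(A-BC)=MA+h_1\Pi C.
\end{equation*}
Together with $M(0)=0$, this implies $h_0=\cY h_1$, whence $\Lambda[h_0]=\Lambda[h_1]$ by (\ref{sympl}). Finally, (\ref{nlcost}) follows from the orthogonal decomposition (\ref{proj}) as $t\to\infty$.
\end{proof}

\begin{theorem}\label{th:lower}
For any stable plant and any $F$, $G$, $N_2$, the inequality $\Znl\ge\Zas$ holds.
\end{theorem}
\begin{proof}
Take $h_1,h_2,K,\Lambda$ from Lemma~\ref{lem:mom}. We approximate them by rational functions while keeping (\ref{constr}) exact. For the Fourier transform $f(\tau)=\int\re^{i\lambda\tau}\mu(\rd\lambda)$ of a finite matrix-valued measure, put
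\begin{equation*}
(\cT f)(\tau):=\re^{-\delta|\tau|}\int\re^{i\pi(\lambda)\tau}\mu(\rd\lambda),
\end{equation*}
where $\delta>0$ and $\pi$ is an odd step function with finitely many values. By Bochner's theorem, $\cT$ applies to $K$ and $\Lambda$. It preserves positive definiteness and the value at zero, and it commutes with $\Im$. The density of $\cT f$ is a finite combination of shifted Poisson kernels and hence is rational. As $\pi(\lambda)\to\lambda$ pointwise, this density converges in $L^1\cap L^2$ to that of $\re^{-\delta|\tau|}f(\tau)$. In what follows, this limit is taken first, and then $\delta\to0$.

Let $\widetilde\Lambda:=\cT\Lambda$, and let $\widetilde h_2:=2\widetilde\Lambda N_2^\rT$ on $\mR_+$. The kernel $\widetilde h_2$ is rational and tends to $h_2$ in $L^2$. Choose rational kernels $\widetilde h_1\to h_1$. The defect
\begin{equation*}
E:=\widetilde\Lambda-\Lambda[\widetilde h_1]-\Lambda[\widetilde h_2]-\Im\cT K
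=\cT(\Lambda[h_1]+\Lambda[h_2])-\Lambda[\widetilde h_1]-\Lambda[\widetilde h_2]
\end{equation*}
is real and satisfies $E(-\tau)=-E(\tau)^\rT$. Thus $iE$ has a Hermitian rational density, which tends to zero in $L^1$. The operator norm of this density, multiplied by $1+\lambda^2$, is a continuous function of $(1+\lambda^2)^{-1}\in[0,1]$. By the Weierstrass theorem, this norm has a strict even rational majorant whose integral also tends to zero. Let $\varphi$ be the real function which has this majorant as its density, so that $\varphi(0)\to0$.

The function $\widetilde K:=\cT K+iE+\varphi I$ has a positive definite integrable rational density. Spectral factorization \cite{KSH} gives $\widetilde K(\tau)=\int_0^\infty f(\tau+s)f(s)^*\rd s$, where $\Re f$ and $\Im f$ are rational kernels. For $\widetilde h_3:=[\Re f\ \ {-\Im f}]$, we have $\widetilde h_3(t)\Omega\widetilde h_3(s)^\rT=f(t)f(s)^*$. Therefore
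\begin{equation}\label{rat}
\sum_{j=1}^3\Lambda[\widetilde h_j]=\widetilde\Lambda,\qquad
\|G\widetilde h_3\|^2=\Tr\big(G(K(0)+\varphi(0)I)G^\rT\big).
\end{equation}

Take a joint realization $\widetilde h_j(t)=c\re^{ta}b_j$ with $a$ Hurwitz and $(a,c)$ observable, and define $\theta$ by the first equality in (\ref{as}). By (\ref{rat}), $\widetilde\Lambda(t)=c\re^{ta}\theta c^\rT$ for $t\ge0$. At $t=0$, this gives $c\theta c^\rT=\vartheta$. The definition of $\widetilde h_2$ becomes $c\re^{ta}(b_2-2\theta c^\rT N_2^\rT)=0$, and observability gives the last equality in (\ref{as}). We have obtained assisted linear observers whose costs (\ref{cost}) converge to (\ref{nlcost}).
\end{proof}

\section{TRUNCATION AND WEYL ENCODING}\label{sec:code}

We will use the following calculus of unbounded operators. A Hilbert space is \emph{graded} by finitely many commuting self-adjoint operators $\sN_k$ with nonnegative integer spectra if $\sK:=1+\sum_k\sN_k$ has finite-dimensional eigenspaces. Vectors and states supported in a bounded spectral interval of $\sK$ are called \emph{finite}. An operator $\zeta$ on the finite vectors has \emph{order} $r$ if it changes each $\sN_k$ by a bounded amount and $\zeta\sK^{-r/2}$ is bounded.

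Such an operator is a finite sum of operators which shift the $\sN_k$ by fixed amounts. This shows that orders add under multiplication, that $\pm\zeta\le\beta\sK^{r/2}$ for symmetric $\zeta$, and that $[\sN_k^j,\zeta]$ and $[\sK^j,\zeta]$ have order $2j-2+r$.

\begin{lem}\label{lem:wp}
Suppose that, on a graded space, $\bH$ is symmetric of order $2$, and the entries of $\bL$, $X$, $\xi$ are symmetric of order $1$. Then these operators are essentially self-adjoint, and (A1) holds. The equations in (A3) hold for all initial states $\rho$ with $\Tr(\rho\sK)<\infty$. For finite initial states, $\frac{\rd}{\rd t}\bE\zeta=\bE\bG(\zeta)$ for every $\zeta$ of finite order.
\end{lem}
\begin{proof}
Finite vectors are analytic for symmetric operators of order $2$, which gives essential self-adjointness. The rest is a standard cutoff argument; see \cite{FW} for the general theory. Compress $\bH$ and $\bL$ to the subspace $\sK\le k$. The compressions are bounded and generate unitary cocycles $\bU_k$ \cite{HP}. They have orders $2$ and $1$ uniformly in $k$, so their generators satisfy $\bG_k(\sK^j)\le\beta\sK^j$ with $\beta$ independent of $k$.

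Let $y$ be the product of a finite vector and a coherent field vector with a bounded amplitude. The amplitude only adds a Hamiltonian of order $1$, and the Gronwall lemma gives
\begin{equation}\label{gron}
\|\sK^{j/2}\bU_k(t)y\|\le\re^{\beta t}\|\sK^{j/2}y\|.
\end{equation}
For $k'\ge k$, the Ito formula represents $\frac{\rd}{\rd t}\bra\bU_ky,\bU_{k'}y\ket$ as the matrix element, between these two vectors, of an operator which has order $2$ uniformly in $k,k'$ and vanishes on $\sK\le k-\beta'$. By (\ref{gron}), it tends to zero as $k\to\infty$, locally uniformly in time. Hence $\bU_k$ converges strongly.

Time reversal of the field on $[0,t]$ turns $\bU_k(t)^\dagger$ into the solution for $(-\bH,-\bL)$. The adjoints therefore converge as well, and the limit is a unitary cocycle. By (\ref{gron}) and interpolation, $\sK^j\bU_ky$ converges for every $j$, so the QSDE and the Heisenberg equations pass to the limit. The equations in (A3) extend to $\Tr(\rho\sK)<\infty$ by (\ref{gron}) with $j=1$.
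\end{proof}

Consider now an OQHO with variables $x$, a Hurwitz matrix $a$ and generator $\cL$. Choose $Q\succ0$ with $a^\rT Q+Qa\prec0$. By Williamson's theorem, $x^\rT Qx$ differs by a constant from a positive linear combination $\sigma$ of the number operators of suitable modes. After a small perturbation and a rescaling of $Q$, the weights are integers. We call $\sigma$ a \emph{Lyapunov grading}. It satisfies
\begin{equation}\label{drift}
\cL(\sigma^j)\le\beta-\beta'\sigma^j,\qquad j=1,2,\ldots,
\end{equation}
with constants depending on $j$. For $j=1$, this follows from the choice of $Q$. The case $j=1$ implies the others, because $\cL(\sigma^j)-j(1+\sigma)^{(j-1)/2}\cL(\sigma)(1+\sigma)^{(j-1)/2}$ has order $2j-2$.

Fix an assisted observer with nonsingular $\theta$. Let $\sN$ and $\sigma$ be Lyapunov gradings of the plant and of this observer. Denote by $\Gamma^\circ$ its Hamiltonian, and by $\phi^\circ,\psi^\circ,\chi^\circ$ the complex forms of its couplings to $\Pi Y,\omega,\omega'$. The cascade has the generator
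\begin{equation*}
\bG^\circ=\cG+i[\Gamma^\circ,\cdot]+\cC_{\ell,\phi^\circ}+\sum_z\cD_z,
\end{equation*}
where $z$ runs over the entries of $\phi^\circ,\psi^\circ,\chi^\circ$. Its invariant Gaussian state is denoted by $\rho^\circ$.

For an integer $d\ge1$, let $P$ be the projection onto the subspace $\fS\subset\fK$ where $\sigma\le d$. Let $e_0,\ldots,e_{D-1}$ be an orthonormal basis of $\fS$ with $\sigma e_0=0$. Let $e'_2,e'_3,\ldots$ be an orthonormal basis of the finite-dimensional subspace $d<\sigma\le d+d_0$, where $d_0$ is the largest weight in $\sigma$. Put
\begin{equation*}
\zeta_d:=P\zeta P,\qquad z_{d,k}:=|e_0\ket\bra e_k'|zP.
\end{equation*}
The operators $z_{d,k}$ reset the observer to $e_0$ whenever $z$ would take it out of $\fS$. The truncated generator on $\cH\ox\fS$ is
\begin{equation}\label{Gd}
\bG^\circ_d:=\cG+i[\Gamma^\circ_d,\cdot]+\cC_{\ell,\phi^\circ_d}+\sum_z\Big(\cD_{z_d}+\sum_k\cD_{z_{d,k}}\Big).
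\end{equation}

\begin{lem}\label{lem:trunc}
For every $j\ge1$,
\begin{equation}\label{trunc1}
\bG_d^\circ(\sigma_d^j)\le\beta(1+\sN)^j-\beta'\sigma_d^j.
\end{equation}
For every polynomial $\zeta$ in $X,x$, there is a $j$ such that all states $\rho$ on $\cH\ox\fS$ satisfy
\begin{equation}\label{trunc2}
\big|\Tr\big(\rho(\bG^\circ_d(\zeta_d)-\bG^\circ(\zeta)_d)\big)\big|\le\frac{\beta}{d}\Tr\big(\rho(1+\sN+\sigma)^j\big).
\end{equation}
The constants do not depend on $d$.
\end{lem}
\begin{proof}
Summation over $k$ gives
\begin{equation}\label{reset}
\Big(\cD_{z_d}+\sum_k\cD_{z_{d,k}}\Big)(\zeta_d)
=z_d^\dagger\zeta_dz_d+\bra e_0|\zeta|e_0\ket Pz^\dagger(1-P)zP
-\tfrac12\big((z^\dagger z)_d\zeta_d+\zeta_d(z^\dagger z)_d\big).
\end{equation}
The operator $\sigma^j$ commutes with $P$ and annihilates $e_0$. Hence
\begin{equation*}
\bG_d^\circ(\sigma_d^j)=\bG^\circ(\sigma^j)_d-\sum_zPz^\dagger(1-P)\sigma^jzP\le\bG^\circ(\sigma^j)_d.
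\end{equation*}
The term $\cC_{\ell,\phi^\circ}(\sigma^j)$ of $\bG^\circ(\sigma^j)$ is at most $\beta(1+\sN)^{1/2}(1+\sigma)^{j-1/2}$, and the sum of the other terms obeys (\ref{drift}). Young's inequality now gives (\ref{trunc1}).

By (\ref{Gd}) and (\ref{reset}), the operator in (\ref{trunc2}) has a fixed order $r$, uniformly in $d$, for the grading by $\sN$ and $\sigma$. It vanishes on $\sigma\le d-\beta''$, where every factor $P$ acts as the identity. Its product with $d$ therefore has order $r+2$ uniformly in $d$, which proves (\ref{trunc2}).
\end{proof}

We now embed $\fS$ in the physical space $\fH$. Let $\fM$ be the Fock space of $\nu/2$ auxiliary modes with annihilation operators $s_1,\ldots,s_{\nu/2}$. These modes will record the errors. We write $|k\ket$ for the state with $k$ quanta in the first mode and none in the others. With $s:=\sum_js_j$, their damping in cascade is described by
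\begin{equation}\label{L2}
\Gamma_2:=\sum_{j<k}\Im(s_k^\dagger s_j),\qquad
\cL_2:=\cD_s+i[\Gamma_2,\cdot]=\sum_k\cD_{s_k}+\sum_{j<k}\cC_{s_j,s_k}.
\end{equation}
Here $\cL_2(s_k^\dagger s_k)=-s_k^\dagger s_k-2\sum_{j<k}\Re(s_j^\dagger s_k)$. Hence there are positive integers $w_1\gg w_2\gg\cdots$ such that
\begin{equation}\label{M}
\sM:=\sum_kw_ks_k^\dagger s_k\qquad\text{satisfies}\qquad\cL_2(\sM)\le-\tfrac12\sM.
\end{equation}
In particular, (\ref{drift}) holds for $\cL_2$ and $\sM$.

\begin{lem}\label{lem:code}
Fix $d$ and a nonzero $v\in\mR^\nu$. For all large $\alpha$, there is a unitary identification of $\fH$ with $\fS\ox\fM$ under which $\xi$ has order $1$ for the grading $\sM$, and
\begin{equation}\label{code}
\xi(e\ox|0\ket)=\xi_d^\circ e\ox|0\ket+\alpha v\,e\ox|1\ket+\sum_{k\ge2}\xi^\circ_{d,k}e\ox|k\ket+O(\alpha^{-3})
\end{equation}
in norm, uniformly over unit vectors $e\in\fS$.
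\end{lem}
\begin{proof}
With $u:=-\frac12\vartheta^{-1}v$, the Weyl operators $\sW(\lambda):=\re^{i\lambda u^\rT\xi}$ satisfy $\xi\sW(\lambda)=\sW(\lambda)(\xi+\lambda v)$. Consider the four-point sets
\begin{equation*}
S_j:=\Big\{\pm\sqrt2\cos\frac1{2j},\ \pm\sqrt2\sin\frac1{2j}\Big\},\qquad j\ge1.
\end{equation*}
Each of them has mean $0$ and mean square $1$. They are disjoint, and distinct points of $S_j\cup S_k$ are at least $\beta(jk)^{-2}$ apart.

Enumerate the Fock basis $f_1,f_2,\ldots$ of $\fH_a$ by nondecreasing number of quanta. A Schwartz vector in $\fK$ has the form $y=\sum_jy_j\ox f_j$, where every Schwartz seminorm of $y_j$ decays faster than any power of $j$. Define
\begin{equation*}
V_0y:=\frac12\sum_j\sum_{\lambda\in S_j}\sW(\alpha\lambda)y_j,\qquad
V_1y:=\frac12\sum_j\sum_{\lambda\in S_j}\lambda\sW(\alpha\lambda)y_j.
\end{equation*}
These are Schwartz vectors in $\fH$, their images under $\xi$ have norms $O(\alpha)$, and
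\begin{equation}\label{inter}
\xi V_0y=V_0\xi^\circ y+\alpha vV_1y.
\end{equation}
For Schwartz vectors $y,y'$, we have $|\bra y_j,\sW(\lambda)y_k'\ket|\le\beta(jk)^{-10}\lambda^{-4}$. The terms with different displacements thus contribute $O(\alpha^{-4})$ in total to the inner products. By the values of the first two moments of $S_j$,
\begin{equation*}
\bra V_ry,V_{r'}y'\ket=\delta_{rr'}\bra y,y'\ket+O(\alpha^{-4}),\qquad r,r'\in\{0,1\}.
\end{equation*}

The eigenvectors of $\sigma$ are Schwartz vectors. Hence the finite family $V_0e_j$, $V_1e_j$, $V_0e'_k$ has the Gram matrix $I+O(\alpha^{-4})$. Approximate its members by finite combinations of Fock vectors of $\fH$, to within $\alpha^{-4}$ in the graph norm of $\xi$, and orthonormalize them. For $y=e_j$, this changes the two sides of (\ref{inter}) by $O(\alpha^{-3})$. Thus (\ref{code}) holds for any identification which maps the resulting vectors to $e_j\ox|0\ket$, $e_j\ox|1\ket$ and $e_0\ox|k\ket$, respectively.

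To construct one, first identify the Fock vector $|Dk_1+j,k_2,\ldots\ket$ of $\fH$, where $0\le j<D$, with $e_j\ox|k_1,k_2,\ldots\ket$. This gives $\xi$ the order $1$. Then compose with a unitary operator which makes the required assignments and differs from the identity only on the span of finitely many Fock vectors. This does not affect the order.
\end{proof}

The large term in (\ref{code}) is proportional to the identity on $\fS$, so it reveals nothing about the encoded state to the noise. If $Gv=0$, it is also absent from the estimate.

\section{OPTIMAL COST FOR NONLINEAR OBSERVERS}\label{sec:main}

\begin{theorem}\label{th:main}
Suppose the plant is stable and $\ker G\ne\{0\}$. Then, for any observer order $\nu\ge2$ and any prescribed matrix $N_2$,
\begin{equation*}
\Znl=\Zas.
\end{equation*}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:lower} and Lemma~\ref{lem:nonsing}, it suffices to find admissible observers whose costs approach that of the assisted observer fixed in Section~\ref{sec:code}. Apply Lemma~\ref{lem:code} with $0\ne v\in\ker G$, and grade $\cH\ox\fH$ by $\sN$ and $\sM$.

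\emph{Step 1: the observer.} The terms of (\ref{Gd}) which come from $\psi^\circ$ will be produced by the prescribed noise, and $\cD_{\phi_d^\circ}$ by the coupling to the plant. List the remaining jump operators as $y_2,y_3,\ldots$. They are the entries of $\chi^\circ_d$ and the reset operators of $\phi^\circ$ and $\chi^\circ$. The operator $y_k$ will be realized by the emission of a burst of $k$ quanta. Put
\begin{equation*}
\Gamma_1:=\sum_{k\ge2}\frac{\sqrt k}2\big(y_k\ox|k\ket\bra0|+y_k^\dagger\ox|0\ket\bra k|\big),
\end{equation*}
where $|k\ket\bra0|$ acts on the first auxiliary mode only. For $0<\eps\le1$, define the observer by
\begin{equation}\label{obs}
\begin{aligned}
\phi_1&:=(\phi^\circ_1)_d+\eps^{-1}s,\qquad \phi_j:=(\phi_j^\circ)_d\quad(j>1),\\
\Gamma&:=\Gamma_d^\circ+\eps^{-1}\big(\Gamma_1+\Im(s^\dagger(\phi^\circ_1)_d)\big)+\eps^{-2}\Gamma_2.
\end{aligned}
\end{equation}
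These operators have orders $1$ and $2$, so Lemma~\ref{lem:wp} applies. By (\ref{series}) and (\ref{gen}), $\bG=\cL_0+\eps^{-1}\cL_1+\eps^{-2}\cL_2$, where $\cL_2$ is given by (\ref{L2}) and
\begin{equation*}
\cL_0:=\cG+i[\Gamma_d^\circ,\cdot]+\cC_{\ell,\phi_d^\circ}+\cD_{\phi_d^\circ}+\cD_\psi,\qquad
\cL_1:=\cC_{\ell_1+(\phi_1^\circ)_d,\,s}+i[\Gamma_1,\cdot].
\end{equation*}
We will let $\eps\to0$, then $\alpha\to\infty$, and then $d\to\infty$. Denote by $\overline{\bE}\zeta$ the supremum of $\limsup_{t\to\infty}|\bE\zeta(t)|$ over finite initial states. A function of time is written as $o(1)$ if the same supremum for it tends to zero in the limits taken so far.

\emph{Step 2: the auxiliary modes stay near the vacuum.} Since $\bG(\sN^j)=\cG(\sN^j)$, the inequality (\ref{drift}) bounds $\overline{\bE}\sN^j$ independently of $\eps,\alpha,d$. The operators $\cL_0(\sM^j)$ and $\cL_1(\sM^j)$ have order $2j$. Hence, for fixed $d$ and $\alpha$,
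\begin{equation*}
\bG(\sM^j)\le\eps^{-2}(\beta-\beta'\sM^j)+\eps^{-1}\beta''(1+\sN^j+\sM^j).
\end{equation*}
By (\ref{M}), the term $\beta$ is absent when $j=1$. As $\eps\to0$, each $\overline{\bE}\sM^j$ is therefore eventually bounded, and $\overline{\bE}\sM=O(\eps)$.

Let $\zeta$ be an operator of finite order which does not depend on $\eps$, and let $\bra0|\zeta|0\ket$ be its partial expectation over the vacuum of $\fM$. If $P_0$ projects onto this vacuum, then $\zeta':=\zeta-\bra0|\zeta|0\ket$ equals $(1-P_0)\zeta'+P_0\zeta'(1-P_0)$. Since $1-P_0\le\sM$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{vac}
\bE\zeta=\bE\bra0|\zeta|0\ket+o(1).
\end{equation}

\emph{Step 3: the effective generator.} On the first auxiliary mode, define
\begin{equation*}
T_k:=\sum_{j\ge0}t_{kj}|j+k\ket\bra j|,\qquad t_{k0}:=1,\qquad t_{kj}:=\frac{\sqrt{j(j+k)}}{j+k/2}\,t_{k,j-1}.
\end{equation*}
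Then $0<t_{kj}\le1$, and the recursion gives $\cL_2(T_k)=\cD_{s_1}(T_k)=-\frac k2|k\ket\bra0|$. For an operator $\zeta$ of finite order on $\cH\ox\fS$, introduce the corrector
\begin{equation*}
\widehat\zeta:=\sum_{k\ge2}\frac i{\sqrt k}\big([y_k,\zeta]\ox T_k+[y_k^\dagger,\zeta]\ox T_k^\dagger\big).
\end{equation*}
We have $\cL_2(\zeta)=0$ and $\cL_2(\widehat\zeta)=-i[\Gamma_1,\zeta]=-\cL_1(\zeta)$. Consequently,
\begin{equation}\label{corr}
\bG(\zeta+\eps\widehat\zeta)=\cL_0(\zeta)+\cL_1(\widehat\zeta)+\eps\cL_0(\widehat\zeta).
\end{equation}
The $\cC$-term of $\cL_1(\widehat\zeta)$ changes the number of quanta in the first mode by $\pm k\pm1$. Since $k\ge2$, its vacuum expectation is zero. Thus
\begin{equation}\label{eff1}
\bra0|\cL_1(\widehat\zeta)|0\ket=i\bra0|[\Gamma_1,\widehat\zeta]|0\ket
=\frac12\sum_k\big(y_k^\dagger[\zeta,y_k]+[y_k^\dagger,\zeta]y_k\big)=\sum_k\cD_{y_k}(\zeta).
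\end{equation}

Next, $\bra0|\cD_\psi(\zeta)|0\ket$ is the sum of $\cD_{\bra f|\psi|0\ket}(\zeta)$ over the Fock basis vectors $f$ of $\fM$. The vector $\psi$ is linear in $\xi$, and $\cD_z=0$ for scalar $z$. Hence (\ref{code}) yields
\begin{equation}\label{eff2}
\bra0|\cD_\psi(\zeta)|0\ket=\cD_{\psi_d^\circ}(\zeta)+\sum_k\cD_{\psi^\circ_{d,k}}(\zeta)+O(\alpha^{-2}).
\end{equation}
The remainder is the image of $\zeta$ under a map of norm $O(\alpha^{-2})$ which acts on the finite-dimensional factor $\fS$ only. Its mean is thus controlled by the moments of $\sN$. Combining (\ref{vac})--(\ref{eff2}) with (\ref{Gd}), we obtain, as $\eps\to0$ and then $\alpha\to\infty$,
\begin{equation}\label{ode}
\frac{\rd}{\rd t}\big(\bE\zeta+o(1)\big)=\bE\bG_d^\circ(\zeta)+o(1).
\end{equation}

\emph{Step 4: convergence of moments.} For $\zeta=\sigma_d^j$, the relations (\ref{trunc1}) and (\ref{ode}) give $\bE\sigma_d^j\le\beta+o(1)$, with $\beta$ independent of $d$. We can now let $d\to\infty$ as well. By (\ref{trunc2}), every polynomial $\zeta$ in $X,x$ satisfies
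\begin{equation*}
\frac{\rd}{\rd t}\big(\bE\zeta_d+o(1)\big)=\bE\bG^\circ(\zeta)_d+o(1).
\end{equation*}
The polynomials of degree at most $j$ with zero mean in $\rho^\circ$ form a finite-dimensional invariant space of $\bG^\circ$. The eigenvalues of $\bG^\circ$ on this space are nonempty sums of eigenvalues of $A$ and $a$, and so have negative real parts. Variation of constants gives
\begin{equation}\label{moments}
\bE\zeta_d=\Tr(\rho^\circ\zeta)+o(1)
\end{equation}
for every polynomial $\zeta$.

Let $Z^\circ:=(FX-G\xi^\circ)^\rT(FX-G\xi^\circ)$. Since $Gv=0$, the relation (\ref{code}) shows that $\bra0|Z|0\ket-Z_d^\circ$ is affine in $X$, with coefficients of norm $O(\alpha^{-3})$. By (\ref{vac}) and (\ref{moments}),
\begin{equation}\label{Zlim}
\bE Z=\Tr(\rho^\circ Z^\circ)+o(1).
\end{equation}
A diagonal choice gives a sequence of triples $(d,\alpha,\eps)$ along which $\overline{\bE}\sM\to0$, both (\ref{Zlim}) and all the relations (\ref{moments}) hold, and each member has $\overline{\bE}\sK^2<\infty$.

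\emph{Step 5: ergodicity.} States on $\cH\ox\fK$ whose moments converge to those of $\rho^\circ$ converge to $\rho^\circ$ in the trace norm. Indeed, bounded second moments make them relatively compact. In any limit state, each real linear combination of $X,x$ has the same Gaussian moments as in $\rho^\circ$, so the quasi-characteristic functions coincide.

We combine this with (\ref{moments}) and $\overline{\bE}(1-P_0)\to0$. For all sufficiently late members of the sequence, the state $\rho_t$ of the system satisfies
\begin{equation*}
\limsup_{t\to\infty}\big\|\rho_t-\rho^\circ\ox|0\ket\bra0|\big\|_1\le\tfrac12
\end{equation*}
for every finite initial state. By density and contractivity, this holds for all initial states.

A traceless self-adjoint trace class operator $\Delta$ equals $\frac12\|\Delta\|_1$ times a difference of two states. Its evolution therefore satisfies $\lim_{t\to\infty}\|\Delta_t\|_1\le\frac12\|\Delta\|_1$. Applying this to $\Delta_\tau$ and letting $\tau\to\infty$ shows that the limit is zero.

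For a finite initial state, $\Tr(\rho_t\sK^2)$ is bounded. The time averages of $\rho_t$ thus have a limit point $\rho_*$, which is invariant and has $\Tr(\rho_*\sK^2)<\infty$. By the preceding paragraph, it attracts all states. This proves (A2), while (A1) and (A3) follow from Lemma~\ref{lem:wp}. Since $Z$ has order $2$, the bound on $\sK^2$ also gives $\bE Z(t)\to\Tr(\rho_*Z)$. By (\ref{Zlim}), the costs of the observers (\ref{obs}) converge to the assisted cost $\Tr(\rho^\circ Z^\circ)$.
\end{proof}

\section{INSUFFICIENCY OF LOSSY LINEAR OBSERVERS}\label{sec:loss}

Let now $q=1$ and $G\ne0$. Since $\nu\ge2$, Theorem~\ref{th:main} applies. Minimizing $\cJ$ over all kernels is the classical Kalman filtering problem for the matrices in (\ref{plant}). The matrix $A$ is Hurwitz, and $\Pi S(\lambda)$ has full row rank for all real $\lambda$. Hence \cite{KSH} the Riccati equation
\begin{equation*}
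A\Sigma+\Sigma A^\rT+BB^\rT=\widehat b\widehat b^\rT,\qquad \widehat b:=(\Sigma C^\rT+B)\Pi^\rT,
\end{equation*}
has a solution for which $\widehat a:=A-\widehat b\Pi C$ is Hurwitz, and
\begin{equation}\label{pyth}
\cJ(f)=\ZK+\|\cY(f-f_*)\|^2,\qquad \ZK:=F\Sigma F^\rT,\qquad f_*(t):=F\re^{t\widehat a}\widehat b.
\end{equation}
Let $\widehat\theta$ solve $\widehat a\widehat\theta+\widehat\theta\widehat a^\rT+\widehat bJ\widehat b^\rT=0$, and put
\begin{equation*}
\cK(t,\tau):=F\re^{t\widehat a}\widehat\theta\re^{\tau\widehat a^\rT}F^\rT=\int_0^\infty f_*(t+r)Jf_*(\tau+r)^\rT\rd r,\qquad
\cI:=\int_0^\infty\cK(t,0)^2\rd t.
\end{equation*}
The function $\cK$ vanishes identically if and only if $f_*(t)Jf_*(\tau)^\rT$ does. In that case, the Kalman filter reads only a fixed set of commuting quadratures of $\Pi Y$. This is what we mean by implementability through homodyne detection.

\begin{lem}\label{lem:scalar}
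If $q=1$ and $G\ne0$, then
\begin{equation*}
\ZK\le\Znl\le\ZK+4\kappa\cI,\qquad \kappa:=\min\{|N_2T|^2:\ T\in\mR^\nu,\ GT=1\}.
\end{equation*}
\end{lem}
\begin{proof}
The lower bound follows from Theorem~\ref{th:lower}, (\ref{cost}) and (\ref{pyth}). For the upper bound, take a minimizing $T$ and put $\Xi:=N_2^\rT JN_2$. Choose a real square matrix $\Delta$ with $\Delta J\Delta^\rT=\vartheta$. For large $\lambda$, let
\begin{equation*}
\theta:=\begin{bmatrix}\vartheta&0\\0&\widehat\theta\end{bmatrix},\quad
a:=\begin{bmatrix}2\vartheta\Xi-\lambda I&4\vartheta\Xi TF\\0&\widehat a\end{bmatrix},\quad
b_1:=\begin{bmatrix}0\\ \widehat b\end{bmatrix},\quad
b_3:=\begin{bmatrix}\sqrt{2\lambda}\Delta\\0\end{bmatrix},
\end{equation*}
with $c:=[I\ \ TF]$ and $b_2:=2\theta c^\rT N_2^\rT$. The scalars $F\widehat\theta F^\rT$ and $T^\rT\Xi T$ vanish by antisymmetry, and block multiplication verifies (\ref{as}). As $\lambda\to\infty$, we have
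\begin{equation*}
Gh_1\to f_*,\qquad Gh_2\to2\cK(\cdot,0)(N_2T)^\rT,\qquad\|Gh_3\|\to|G\Delta|,
\end{equation*}
with the first two limits in $L^2$. The cost therefore tends to $\ZK+4\kappa\cI+|G\Delta|^2$. Multiplying $\Delta$ on the right by a symplectic matrix makes $|G\Delta|$ arbitrarily small. Theorem~\ref{th:main} completes the proof.
\end{proof}

In particular, $\Znl=\ZK$ whenever $G$ lies outside the row space of $N_2$. This resembles the ``Hamiltonian not in Lindblad span'' condition of quantum metrology \cite{ZZPJ}.

We now consider observers all of whose modes undergo the same amplitude damping $\gamma>0$, and whose readout gain is $g>0$:
\begin{equation}\label{loss}
\vartheta=\tfrac12J,\qquad N_2=\sqrt\gamma I_\nu,\qquad|G|=g.
\end{equation}
Here $\kappa=\gamma/g^2$. Let $\Znl(\gamma,g)$ be the optimal cost for one mode, with $\nu=2$ and $G=[g\ 0]$. Let $\Zlin(\gamma,g)$ be the infimum over \emph{all} orders $\nu$, all $G$ in (\ref{loss}) and all stable linear observers. The latter may even have extra vacuum inputs, so they are the systems (\ref{as}) with $c=I$.

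\begin{theorem}\label{th:gap}
Suppose $q=1$ and $\cK\not\equiv0$. For every $g_0>0$, there are $\kappa_0,\eta>0$ such that
\begin{equation*}
\Zlin(\gamma,g)\ge\Znl(\gamma,g)+\eta\frac{\gamma}{g^2}
\qquad\text{whenever }g\ge g_0\text{ and }0<\frac\gamma{g^2}\le\kappa_0.
\end{equation*}
\end{theorem}
\begin{proof}
Suppose not. By Lemma~\ref{lem:scalar}, there is then a sequence of linear observers with $g\ge g_0$, $\kappa\to0$ and $\cZ-\ZK\le4\kappa\cI+o(\kappa)$. Put $w(t):=G\re^{ta}$. Since $b_2=\sqrt\gamma J$, the relations (\ref{cost}) and (\ref{pyth}) give
\begin{equation*}
\cZ-\ZK=\|\cY(Gh_1-f_*)\|^2+\gamma\|w\|^2+\|Gh_3\|^2.
\end{equation*}
Hence $Gh_1\to f_*$, $\|Gh_2\|\to0$, $\|Gh_3\|\to0$ and
\begin{equation}\label{w}
\limsup g^2\|w\|^2\le4\cI.
\end{equation}
By the PR condition, for all $t,\tau\ge0$,
\begin{equation}\label{wK}
\tfrac12w(t)Jw(\tau)^\rT=\sum_{j=1}^3\int_0^\infty Gh_j(t+r)Jh_j(\tau+r)^\rT G^\rT\rd r\longrightarrow\cK(t,\tau).
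\end{equation}
Split $w=w_\parallel+w_\perp$ into its components along and orthogonal to the row vector $GJ$. With $\tau=0$, the limit (\ref{wK}) gives $g|w_\parallel(t)|\to2|\cK(t,0)|$. Fatou's lemma yields $\liminf g^2\|w_\parallel\|^2\ge4\cI$, so $g\|w_\perp\|\to0$ by (\ref{w}).

Since $w_\parallel(t)Jw_\parallel(\tau)^\rT=0$, the left-hand side of (\ref{wK}) has norm at most $\|w\|\|w_\perp\|$ in $L^2(\mR_+^2)$. This tends to zero because $g\ge g_0$. Therefore $\cK\equiv0$, which is a contradiction.
\end{proof}

The gap can be much larger than the nonlinear cost itself. For $0<\delta\le1$, consider a rotating mode with one loss channel and one gain channel:
\begin{equation}\label{ex}
\Theta=\tfrac12\bJ,\quad R=I_2,\quad
N^\rT=\begin{bmatrix}\sqrt{1+\delta}&1&0&0\\0&0&\sqrt{1+\delta}&-1\end{bmatrix},\quad
\Pi=I_4,\quad F=\begin{bmatrix}1&0\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:ratio}
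For the plant (\ref{ex}) and all $\gamma,g>0$,
\begin{equation*}
\Znl(\gamma,g)\le\frac\delta4+\frac{\gamma}{2\delta g^2},\qquad
\Zlin(\gamma,g)\ge\min(10^{-3},\gamma).
\end{equation*}
In particular, for any fixed $\gamma>0$ and $g=1/\delta$, the ratio $\Zlin/\Znl$ tends to infinity as $\delta\to0$.
\end{theorem}
\begin{proof}
Here $N^\rT JN=\delta\bJ$ and $N^\rT N=(2+\delta)I$. Thus $A=\bJ-\delta I$, $A-BC=\bJ+\delta I$ and $C^\rT C=4(2+\delta)I$. With $\varsigma:=\delta/(4+2\delta)$, substitution gives
\begin{equation*}
\Sigma=\varsigma I,\qquad\widehat a=\bJ-\delta I,\qquad
\widehat bJ\widehat b^\rT=-\delta(1-4\varsigma^2)\bJ,\qquad\widehat\theta=-\tfrac12(1-4\varsigma^2)\bJ.
\end{equation*}
Hence $\ZK\le\delta/4$ and $\cI\le1/(8\delta)$. Lemma~\ref{lem:scalar} proves the first inequality.

Now take a linear observer with $\cZ\le10^{-3}$. Define row vectors $f$ and $w$ by
\begin{equation*}
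\begin{bmatrix}f(t)&-w(t)\end{bmatrix}:=\begin{bmatrix}F&-G\end{bmatrix}
\exp\Big(t\begin{bmatrix}A&0\\b_1C&a\end{bmatrix}\Big).
\end{equation*}
The kernel of the estimation error with respect to $W,\omega,\omega'$ is $E=[E_1\ \ {-wb_2}\ \ {-wb_3}]$, where $E_1:=fB-wb_1$. In particular, $\|E_1\|^2+\gamma\|w\|^2\le\|E\|^2=\cZ$. The PR condition of the cascade, which follows from (\ref{PR}) and (\ref{as}), gives
\begin{equation}\label{fw}
\big|f(t)\bJ f(\tau)^\rT+w(t)Jw(\tau)^\rT\big|=2\Big|\int_0^\infty E(t+r)JE(\tau+r)^\rT\rd r\Big|\le2\cZ.
\end{equation}

Since $\dot f=f(A-BC)+E_1C$ and $f(0)=F$, we have $f(t)=(F+u(t))\re^{t(\bJ+\delta I)}$, where
\begin{equation*}
|u(t)|=\Big|\int_0^tE_1(r)C\re^{-r(\bJ+\delta I)}\rd r\Big|\le\sqrt{12\pi\cZ}<\tfrac15,\qquad0\le t\le\pi.
\end{equation*}
Using $\re^{\pi\bJ/2}\bJ=-I$, we obtain, for $0\le t\le\pi/2$,
\begin{equation*}
|f(t+\tfrac\pi2)\bJ f(t)^\rT|\ge(F+u(t+\tfrac\pi2))(F+u(t))^\rT\ge\tfrac{14}{25}.
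\end{equation*}
By (\ref{fw}), $|w(t+\frac\pi2)||w(t)|\ge\frac12$ on this interval. Therefore $|w(t)|^2+|w(t+\frac\pi2)|^2\ge1$ there, and $\cZ\ge\gamma\|w\|^2\ge\pi\gamma/2>\gamma$.
\end{proof}

The unbounded advantage persists in full-order tracking. Fix a nearly optimal one-mode nonlinear observer for (\ref{ex}). For $\eta>0$, introduce the variables $X':=\diag(1/\eta,\eta)X$ and $\xi':=\diag(g/\eta,\eta/g)\xi$, both of which have the CCR matrix $\frac12\bJ$. Then
\begin{equation*}
\eta^2\bE\big((X'-\xi')^\rT(X'-\xi')\big)=\bE(X_1-g\xi_1)^2+\eta^4\bE(X_2-\xi_2/g)^2.
\end{equation*}
The last term tends to zero with $\eta$ for the fixed nonlinear observer, and it is nonnegative for every linear one. Hence the ratio of the linear and nonlinear optimal costs is unbounded among the CQF problems with $n=\nu=2$, $\Theta=\vartheta$ and $F=G=I_2$, where the prescribed noise matrix is now $N_2=\sqrt\gamma\,\diag(\eta/g,g/\eta)$.

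\section{CONCLUSION}\label{sec:conc}

For a stable plant and $\ker G\ne\{0\}$, the nonlinear CQF problem of \cite{V15} has the same optimal cost as a linear problem with noiseless ancillas and extra vacuum inputs. When all observer modes are lossy, there are plants and readout gains for which one nonlinear mode outperforms linear observers of every order by an arbitrarily large factor. Stationarity with respect to all Weyl variations is therefore compatible with being far from the optimum.

The observers (\ref{obs}) use large displacements and strong damping. We have not bounded these resources in terms of the accuracy, and we do not claim that the infimum is attained. For injective $G$, Theorem~\ref{th:lower} still gives a lower bound and the advantage can still be unbounded, but the exact optimal cost remains open.

\end{document}
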